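# Signed Support Recovery from One-Bit Measurements under Graph-Structured Sparsity: Beyond the Counting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many non-adaptive one-bit measurements are needed to recover the signed support of a structured $s$-sparse signal, for arbitrary design matrices and decoders. For tree sparsity, Barik and Honorio proved an $\Omega(s)$ lower bound by counting. We show that the noiseless sample complexity at failure probability $\delta\le 1/2$ is $\Theta(s\min\{\log(s/\delta),s\})$. This holds for complete binary trees of depth at least $3\log_2 s$, when the allowed dynamic range is at least $100s^2$. In particular, a single matrix that works for all signals needs $\Theta(s^2)$ rows.

For unrestricted dynamic range, we determine the sample complexity of rooted connected supports in every infinite, connected, locally finite vertex-transitive graph. It is $\Theta(s)$ if the graph has linear growth. Otherwise it has the same order as for the tree, already in the planar grid. We also determine the order for block sparsity at failure probability $1/2$ and allowed dynamic range at least $100s^2$.

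## 1 Introduction

The non-zero coefficients of natural signals tend to occur together. Wavelet coefficients form subtrees, pixels form connected regions, and multichannel signals form blocks. Model-based compressed sensing [3] exploits this: if the support lies in a family $\mathbb M$ of $s$-subsets of $[d]$, then $O(s+\log|\mathbb M|)$ linear measurements suffice. The weighted graph model of Hegde, Indyk and Schmidt [13] describes many such families.

One-bit compressed sensing [6] retains only the sign of each measurement. Barik and Honorio [4] proved lower bounds for exact and approximate one-bit recovery in the weighted graph model. These include $\Omega(s)$ for trees and $\Omega(KJ+K\log\frac NK)$ for $K$ out of $N$ blocks of size $J$. They list the corresponding upper bounds as unavailable. Their proof compares the number of signals with the information in one bit, so it cannot exceed the *counting bound* $s+\log|\mathbb M|$.

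For approximate recovery at fixed accuracy, the counting bound is attained [17]. We consider the exact problem. In the ensemble of [4], each non-zero entry takes a large positive value or a small negative one, so exact recovery means recovery of the *signed support*. We study this task for real coefficients and show that the counting bound can be too small by a factor of $s$. Our hard signals also have large and small entries, but the large ones vary over an interval. We make no claim about the two-valued ensemble itself.

Without structure, support recovery is closely related to group testing [12]. For large $d$, Acharya, Bhattacharyya and Kamath [1] showed that a universal matrix needs $\Omega(s^2\log d/\log s)$ rows and that $O(s^2\log d)$ suffice. Approximate support recovery and bounded dynamic range are studied in [16]. Probabilistic group testing needs $\Theta(\min\{d,s\log d\})$ tests [2, 7, 5].

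One can embed an unstructured instance in a structured model, as in [14], but connecting arbitrary vertices is expensive. For universal recovery, the direct embedding gives about $s^2/\log^2s$ for trees and $s^{4/3}$ for the planar grid.

In structured group testing, $O(s\log|\mathbb M|)$ tests always suffice [11, 9], and $O(s+\log d)$ suffice for intervals of a path [8]. For defectives that form connected clusters in a graph, the recent lower bound of Li, Chai and Zhang [15] is again a counting bound. We show that, for signed support recovery on vertex-transitive graphs, the good behavior of the path is confined to linear growth. Table 1 summarizes the results.

**Table 1.** Noiseless signed support recovery with allowed dynamic range $R\ge100s^2$. Supports in graphs are connected and contain a root. Constants may depend on the infinite graph.

| Sparsity structure | Counting bound | Failure probability $1/2$ | One matrix for all signals |
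|---|---|---|---|
| Binary tree, depth $\ge3\log_2s$ | $\Omega(s)$ [4] | $\Theta(s\log s)$ | $\Theta(s^2)$ |
| $\mathbb Z^k$, $k\ge3$ | $\Omega(s)$ | $\Theta(s\log s)$ | $\Theta(s^2)$ |
| Transitive, superlinear growth | $\Omega(s)$ | $\Theta(s\log s)$ | $s^{2-o(1)}$, and $\Theta(s^2)$ if $R=\infty$ |
| Transitive, linear growth | $\Omega(s)$ | $\Theta(s)$ | $\Theta(s)$ |
| Blocks, $K\ge2$ | $\Omega(KJ+K\log\frac NK)$ [4] | $\Theta(\min\{NJ,\,KJ\log K+K\log N\})$ | $\Omega(J\min\{N,K^2\})$ |

Sections 2 and 3 define the problem and the models. Section 4 states the theorems and Section 5 specializes them. The proofs are in Section 6, and Section 7 discusses what remains open.

## 2 Problem Description

### 2.1 Notation

Logarithms are natural unless marked otherwise, and $s\ge2$ throughout. The *signed support* of $\beta\in\mathbb R^d$ is the vector in $\{-1,0,1\}^d$ that records whether each entry is negative, zero or positive. The *dynamic range* of $\beta$ is the ratio of its largest to its smallest non-zero magnitude. We write $c$ and $C$ for positive constants whose values may change.

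### 2.2 Observation Model

The decoder receives $X\in\mathbb R^{n\times d}$ and
$$y=\operatorname{sign}(X\beta)\in\{-1,1\}^n,\qquad \operatorname{sign}(0)=1 .$$
The matrix may have any distribution that does not depend on $\beta$. Its entries need not be independent or bounded.

### 2.3 Problem Setting

**Definition 1 (Signed Support Recovery).** Let $\mathbb M$ be a family of $s$-sets and let $R\in[1,\infty]$. A signal is *admissible* if its support belongs to $\mathbb M$ and its dynamic range is at most $R$.

For $0<\delta\le\frac12$, let $n_R(\mathbb M,\delta)$ be the least $n$ for which some random matrix and decoder recover the signed support of each admissible signal with probability at least $1-\delta$. Let $n_R(\mathbb M,0)$ be the least $n$ for which one fixed matrix and decoder succeed on all admissible signals.

This quantity is non-decreasing in $R$ and non-increasing in $\delta$. We read $\log(1/0)$ as $\infty$. On a uniformly random admissible signal with entries in $\{0,\pm1\}$, a decoder succeeds with probability at most $2^n/(2^s|\mathbb M|)$. This gives the counting bound
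$$n_R(\mathbb M,\delta)\ge s-1+\log_2|\mathbb M| . \tag{1}$$

## 3 Weighted Graph Model

For a graph $G$ with positive integer edge weights, the $(G,s,g,B)$-WGM [13] consists of the vertex sets of forests in $G$ with $s$ vertices, $g$ components and total weight at most $B$. We work with two kinds of submodel.

**Definition 2 (Rooted Connected Model).** For a connected graph $G$ of maximum degree $\Delta$ with a root $o$, let $\mathbb M_s(G)$ be the family of connected $s$-sets that contain $o$.

This model is finite even when $G$ is infinite. It is contained in the unit-weight WGM with $g=1$ and $B=s-1$ on the ball of radius $s-1$ about $o$. We regard the columns of $X$ outside that ball as zero. Each member is the range of a walk of length $2(s-1)$ from $o$, so $|\mathbb M_s(G)|\le\Delta^{2s}$ and (1) is of order $s$.

**Definition 3 (Block System).** An $(N,K,J)$-block system in $\mathbb M$, where $K\le N$, consists of $N$ disjoint $J$-sets such that the union of any $K$ of them is contained in a member of $\mathbb M$.

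By a *transitive graph* we mean an infinite, connected, locally finite, vertex-transitive graph. Let $b(r)$ be the number of vertices within distance $r$ of $o$. The growth is *linear* if $b(r)=O(r)$, and *superlinear* otherwise.

## 4 Main Results

### 4.1 Results for Models Containing Blocks

The first theorem shows that the cost of locating $K$ items by group testing is paid again for each of the $J$ positions in a block.

**Theorem 1 (Block Systems).** There is an absolute constant $c>0$ such that, if $\mathbb M$ has an $(N,K,J)$-block system with $K\ge2$, then for all $R\ge100s^2$ and $\delta\in[0,\frac12]$,
$$n_R(\mathbb M,\delta)\ge cJ\min\{N,\ K\log(K/\delta),\ K^2\}.$$

### 4.2 Results for Connected Supports

Put
$$\Psi(s,\delta)=s\min\{\log(s/\delta),\,s\}.$$
The estimates below are uniform in $s$ and in $\delta\in[0,\frac12]$.

**Theorem 2 (Transitive Graphs, Unrestricted Dynamic Range).** For every transitive graph $G$, with constants depending only on $G$,
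$$n_\infty(\mathbb M_s(G),\delta)=\begin{cases}\Theta(s)&\text{if $G$ has linear growth},\\ \Theta(\Psi(s,\delta))&\text{otherwise}.\end{cases}$$

Most of this difficulty is already present at polynomial dynamic range.

**Theorem 3 (Polynomial Dynamic Range).** Let $100s^2\le R\le\infty$.

1. If $G$ is a complete rooted binary tree of depth at least $3\log_2s$, then $n_R(\mathbb M_s(G),\delta)=\Theta(\Psi(s,\delta))$, with absolute constants.
2. For each fixed $k\ge3$, $n_R(\mathbb M_s(\mathbb Z^k),\delta)=\Theta(\Psi(s,\delta))$.
3. For each fixed transitive graph $G$ of superlinear growth, $n_R(\mathbb M_s(G),\frac12)=\Theta(s\log s)$ and $n_R(\mathbb M_s(G),0)\ge s^{2-o(1)}$. For $G=\mathbb Z^2$, the latter bound is $\Omega(s^2/\log s)$.

All the lower bounds remain valid when independent noise is added before the sign is taken.

## 5 Specific Examples

### 5.1 Tree-structured sparsity model

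The model $\mathbb M_{\rm tree}$ of [3, 4] is $\mathbb M_s(G)$ for a complete binary tree $G$.

**Corollary 1.** If the depth is at least $3\log_2s$ and $R\ge100s^2$, then $n_R(\mathbb M_{\rm tree},\frac12)=\Theta(s\log s)$ and $n_R(\mathbb M_{\rm tree},0)=\Theta(s^2)$.

### 5.2 Block sparsity model

Let $\mathbb M_{\rm block}$ consist of the unions of $K$ out of $N$ disjoint blocks of size $J$, so that $s=KJ$.

**Corollary 2.** If $2\le K\le N$ and $R\ge100s^2$, then
$$n_R(\mathbb M_{\rm block},\tfrac12)=\Theta\big(\min\{NJ,\ KJ\log K+K\log N\}\big).$$

### 5.3 Connected regions of an image

Let $\mathbb M_{\rm grid}$ be the $(G,s,1,s-1)$-WGM on the $(2s-1)\times(2s-1)$ grid with unit weights. No root is prescribed.

**Corollary 3.** For $\delta\in[0,\frac12]$, $n_\infty(\mathbb M_{\rm grid},\delta)=\Theta(\Psi(s,\delta))$.

## 6 Proof of Main Results

The argument has four steps.

1. We define ensembles in which a small entry cannot be read if every row that sees it also sees a large entry.
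2. We find such entries in a random union of blocks.
3. We construct random connected sets, called spines, in which each row can be spoiled by adding $O(1)$ vertices on average. Some vertex of a spine of size about $s$ can then be hidden by adding $O(n/s)$ vertices.
4. We give matching designs.

### 6.1 Restricted Ensemble

Let $(S,\Lambda)$ be a random pair, independent of $X$, with $\Lambda\subseteq S\in\mathbb M$. For $2\le R<\infty$, draw the entries of $\beta$ independently:

- uniformly from $[1,2]$ on $\Lambda$;
- uniformly from $\{\pm2/R\}$ on $S\setminus\Lambda$;
- equal to zero elsewhere.

This signal is admissible. Call $v\in S\setminus\Lambda$ *$Q$-masked* if
$$|X_{iv}|\le Qa_i\quad\text{for every row }i,\qquad\text{where }a_i=\max_{u\in\Lambda}|X_{iu}|$$
and an empty maximum is zero. Let $E_{h,Q}$ be the event that at least $h$ vertices are $Q$-masked.

**Lemma 1.** On this ensemble, every decoder fails with probability at least
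$$(1-2^{-h})\,(1-4hQn/R)\,\mathbb P(E_{h,Q}).$$

*Proof.* Condition on $(X,S,\Lambda)$ in $E_{h,Q}$ and fix a set $H$ of $h$ masked vertices. Put $Z_i=\sum_{u\notin H}X_{iu}\beta_u$. The entries in $H$ change this sum by at most $2hQa_i/R$.

If $a_i=0$, they do not change it at all. If $a_i>0$, then $Z_i$ has an independent summand that is uniform on an interval of length $a_i$. Hence $\mathbb P(|Z_i|\le2hQa_i/R)\le4hQ/R$.

So there is an event determined by $Z$, of probability at least $1-4hQn/R$, on which $y=\operatorname{sign}(Z)$. The $h$ signs on $H$ are uniform and independent of $Z$. Given this event, the decoder finds them with probability at most $2^{-h}$. ∎

Independent noise can be absorbed into $Z$, and it does not affect (1). This proves the remark after Theorem 3.

### 6.2 Masking in Block Systems

We use Harris's inequality: the probability of an intersection of increasing events of independent bits is at least the product of their probabilities. Its use to find disguised items follows Aldridge [2], and the extraction of many independent candidates follows [7, 5]. We treat real-valued rows as linear orders, in the spirit of Dushnik [10]. The estimate (2) below is what gains the factor $J$.

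Keep $N_0$ of the blocks, where $K\le N_0\le N$, and put $p=K/(2N_0)\le\frac12$. Independently, make each block *active* with probability $p$, and make each vertex *heavy* with probability $\frac12$ and *light* otherwise.

If at most $K$ blocks are active, let $S\in\mathbb M$ contain them and let $\Lambda$ be the set of their heavy vertices. Otherwise choose $(S,\Lambda)$ arbitrarily. By Chernoff's bound, this overflow has probability at most $e^{-K/6}$.

Fix $X$. For each row $i$, order the vertices by decreasing $|X_{iv}|$, breaking ties by a fixed rule. Let $\mathcal U$ be a collection of at least $N_0/2$ of the kept blocks. For $v$ in a block of $\mathcal U$, define:

- $m_i(v)$, the number of vertices in its own block that precede $v$;
- $w_i(v)$, the number of other blocks of $\mathcal U$ containing a vertex that precedes $v$;
- $x_i(v)=(m_i(v)+pw_i(v))/2$;
- $F_i(v)$, the event that $v$ is preceded by a heavy vertex of its own block or of another active block of $\mathcal U$.

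Then
$$\mathbb P(F_i(v)^c)\le2^{-m_i(v)}(1-p/2)^{w_i(v)}\le e^{-x_i(v)}.$$
If there is no overflow, $v$ is light, its block is active and all $F_i(v)$ hold, then $v$ is $1$-masked.

**Lemma 2.** Suppose $n<N_0J/10$ and put $\lambda=160n/(KJ)$. There is a vertex $v$ in a block of $\mathcal U$ such that $\sum_ie^{-x_i(v)/2}\le\lambda$ and, for every set $I$ of rows,
$$\mathbb P\big(v\text{ is light, its block is active, and }F_i(v)\text{ holds for all }i\in I\big)\ge\tfrac p2e^{-\lambda}.$$

*Proof.* Let $f(x)=(e^x-1)^{-1/2}$ for $x>0$, and let $f(0)=8/p$. This function is non-increasing on $\{0\}\cup[p/2,\infty)$, a set that contains every $x_i(v)$. Also $\int_0^\infty f=\pi$, and $f(a+x)\le e^{-a/2}f(x)$ for $a\ge0$ and $x>0$.

Fix $i$ and $0\le m<J$. Each block has exactly one vertex with $m_i(v)=m$. List these vertices in the order of row $i$. The one in position $j=0,1,\dots$ has $w_i(v)\ge j$. Therefore
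$$\sum_vf(x_i(v))\le\sum_{m,j\ge0}f\Big(\frac{m+pj}2\Big)\le\frac8p+2\pi+\frac{2\pi}p\sum_{m\ge0}e^{-m/4}\le\frac{40}p. \tag{2}$$
The three terms correspond to $m=j=0$, to $m\ge1$ with $j=0$, and to $j\ge1$.

Sum over the rows and average over the at least $N_0J/2$ vertices. This gives a vertex $v$ with $\sum_if(x_i(v))\le\lambda$. Since $\lambda<8/p$, no $x_i(v)$ is zero. The first claim follows from $f(x)\ge e^{-x/2}$.

For $x>0$ we have $-\log(1-e^{-x})=\log(1+f(x)^2)\le f(x)$. The events $F_i(v)$ are increasing, so Harris's inequality gives $\mathbb P(\bigcap_{i\in I}F_i(v))\ge e^{-\lambda}$. These events involve neither the heaviness of $v$ nor the activity of its block. This proves the second claim. ∎

#### Proof of Theorem 1

For bounded $K$, the theorem follows from (1) and $s\ge KJ$. We may therefore take $K$ larger than any fixed absolute constant. In both steps below $n\le s^2$, so $n/R\le1/100$.

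**Constant failure probability.** Let $N_0=\min\{N,\lfloor K\log K\rfloor\}$ and suppose $n\le10^{-4}JN_0$. Then $\lambda\le\frac1{50}\log K$ and $p\ge1/(2\log K)$.

For the vertex $v$ of Lemma 2, call row $i$ *critical* if $x_i(v)\le\log K$. There are at most $\lambda\sqrt K$ critical rows, and each has $w_i(v)\le4\log^2K$. The remaining rows satisfy
$$\sum_{i\text{ not critical}}\mathbb P(F_i(v)^c)\le\lambda/\sqrt K. \tag{3}$$
Let $D(v)$ be the event of Lemma 2 with $I$ the set of critical rows. It depends on at most $\sqrt K\log^3K$ blocks of $\mathcal U$, including the block of $v$.

Start with all $N_0$ blocks. Choose $v$, delete from $\mathcal U$ the blocks on which $D(v)$ depends, and repeat, $t=\lfloor K^{1/4}\rfloor$ times in all. At most $K^{3/4}\log^3K\le N_0/2$ blocks are deleted, so Lemma 2 applies at every step. All these choices depend only on $X$.

The $t$ events $D(v)$ are independent, and each has probability at least $K^{-1/50}/(4\log K)$. Hence at least two occur with probability $1-o(1)$ as $K\to\infty$. By (3), all non-critical events for all $t$ vertices hold with probability at least $1-t\lambda/\sqrt K=1-o(1)$. Overflow has probability $o(1)$.

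Thus $\mathbb P(E_{2,1})\ge0.9$ for every $X$. By Lemma 1, the failure probability is at least $0.75\cdot0.92\cdot0.9>\frac12$. We conclude that
$$n_R(\mathbb M,\delta)\ge cJ\min\{N,K\log K\}. \tag{4}$$

**Small failure probability.** Put $\ell=\min\{\log(1/\delta),K\}$, so that $\min\{\log(K/\delta),K\}\le\log K+\ell$. If $\ell<100\log K$, then (4) proves the theorem.

Otherwise let $N_0=\min\{N,K^2\}$ and suppose $n\le10^{-4}J\min\{N,K\ell\}$. Then $\lambda\le\ell/50$ and $p/2\ge1/(4K)\ge e^{-\ell/100}/4$. Lemma 2, applied with all blocks and all rows, gives
$$\mathbb P(E_{1,1})\ge\tfrac14e^{-0.03\ell}-e^{-K/6}\ge3e^{-\ell},$$
because $100\log K\le\ell\le K$ and $K$ is large. By Lemma 1, the failure probability exceeds $e^{-\ell}\ge\delta$. Hence $n_R(\mathbb M,\delta)>10^{-4}J\min\{N,K\ell\}$. ∎

### 6.3 Construction of Spines

For $u\ne v$, say that $u$ *strongly covers* $v$ in row $i$ if $|X_{iu}|\ge|X_{iv}|$. Say that it *weakly covers* $v$ if $X_{iu}\ne0$ or $X_{iv}=0$. Strong covering implies weak covering. For a connected set $\Gamma$ containing $v$, and either kind of covering, define
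$$\operatorname{cost}(\Gamma,v)=\sum_{i=1}^n\operatorname{dist}\big(\Gamma,\{u:u\text{ covers }v\text{ in row }i\}\big).$$
The distance to the empty set is infinite.

**Definition 4 (Spine).** Let $A,\mu\ge1$. A strong or weak *$L$-spine* with constant $A$ and loss $\mu$ is a random connected set $\Gamma\ni o$ with $|\Gamma|\le AL$ and the following property. For every fixed matrix with $\mu n\le L^2/A$,
$$\mathbb P\Big(\min_{v\in\Gamma}\operatorname{cost}(\Gamma,v)\le A\mu n/L\Big)\ge1/A .$$

The law of $\Gamma$ does not depend on the matrix. The loss is $1$ unless stated otherwise. Throughout, $L\ge2$ is a power of two.

**Lemma 3 (Trees).** A complete binary tree of depth at least $3\log_2L$ has a strong $L$-spine with $A=8$.

*Proof.* Write $L=2^q$ and identify vertices with binary strings. Fix independent uniform bits in positions $1,\dots,q$ and $q+2,q+4,\dots,3q$. Let $W$ be the set of the $L$ strings of length $3q$ that agree with these bits, and let $\Gamma$ consist of all their prefixes. Then $|\Gamma|=q+1+4(L-1)\le8L$.

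Order all strings of length $3q$ by decreasing magnitude in row $i$, with fixed tie-breaking. Let $v_i$ be the first member of $W$. It strongly covers every other member of $W$. Let $r_i$ be the distance from $\Gamma$ to the strings that precede $v_i$, so that $r_i\le3q$ or $r_i=\infty$. For $v\in W$,
$$\operatorname{cost}(\Gamma,v)\le\sum_{i:\,v_i=v}r_i .$$

Fix $0\le t\le3q$. Among the strings of length $3q$ whose prefix of length $3q-t$ lies in $\Gamma$, let $u$ be the first. It is determined by the random bits in the first $3q-t$ positions. If $r_i>t$, then $u=v_i$, so $u$ agrees with all the random bits in the last $t$ positions.

There are at least $t/2$ such bits, and there are $2q$ when $t=3q$. Hence
$$\mathbb P(r_i>t)\le2^{-t/2},\qquad\mathbb P(r_i=\infty)\le L^{-2},\qquad\mathbb E[r_i;\,r_i<\infty]<4 .$$
If $n\le L^2/8$, it follows that $\sum_ir_i\le8n$ with probability at least $1-\frac18-\frac12$. On that event some $v\in W$ has cost at most $8n/L$. ∎

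Say that $G$ *contains $\mathbb Z^k$* if there are a constant $\kappa$ and an injection $\varphi:\mathbb Z^k\to G$ with $\varphi(0)=o$ that sends adjacent points to vertices at distance at most $\kappa$.

**Lemma 4 (Lattices).** If $G$ contains $\mathbb Z^3$, it has strong $L$-spines. If $G$ contains $\mathbb Z^2$, it has weak $L$-spines, and also strong $L$-spines with loss $\log(2L)$. In each case $A$ depends only on $\kappa$.

*Proof.* Let $k\in\{2,3\}$. For $z\in[L]^{k-1}$, put $W_z=\varphi([L]\times\{z\})$. Following a lattice path of length at most $kL$ gives a connected set $\Gamma_z\supseteq W_z\cup\{o\}$ of size at most $4\kappa L$. The spine is $\Gamma_z$ for a uniform $z$.

Let $M_i(z)=\max_{v\in W_z}|X_{iv}|$ and assign row $i$ to one maximizer. That vertex covers the rest of $W_z$ in row $i$. Distances between indices $z$ are taken in the $\ell_1$ norm.

*Strong covering.* Let $r_i(z)$ be the distance to the nearest $z'\ne z$ with $M_i(z')\ge M_i(z)$, truncated at $L$. Two indices that both have $r_i>t$ are more than $t$ apart, because one of their maxima is at least the other. For $0\le t<L$ there are therefore at most $C(L/(t+1))^{k-1}$ such indices. Summing over $t$ gives $\mathbb E_zr_i(z)\le C$ for $k=3$, and $\mathbb E_zr_i(z)\le C\log(2L)$ for $k=2$.

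*Weak covering, $k=2$.* Put $r_i(z)=0$ if $M_i(z)=0$. Otherwise let $r_i(z)$ be the distance to the nearest $z'\ne z$ with $M_i(z')>0$, truncated at $L$. If only one index has $M_i>0$, then $\sum_zr_i(z)=L$. Otherwise each gap between consecutive such indices is counted at most twice. So $\mathbb E_zr_i(z)\le2$.

In every case, with the stated loss $\mu$, we have $\sum_ir_i(z)\le2C\mu n$ with probability at least $\frac12$. Then the rows assigned to some $v\in W_z$ have total $r_i(z)$ at most $2C\mu n/L$. If $A>2C$ and $\mu n\le L^2/A$, this total is less than $L$, so none of its terms was truncated. Every vertex of $W_{z'}$ lies within distance $\kappa\|z-z'\|_1$ of $W_z$. Hence $\operatorname{cost}(\Gamma_z,v)\le2\kappa C\mu n/L$. ∎

For graphs of fast growth we use a random walk. Let $p_t^*$ be the supremum of the $t$-step transition probabilities of simple random walk on $G$.

**Lemma 5 (Random Walks).** If $C_1=1+\sum_{t\ge1}tp_t^*$ is finite, then $G$ has weak $L$-spines with $A=9C_1^3$.

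*Proof.* Run the walk $Y_0=o,Y_1,\dots$ and put $\Gamma=\{Y_0,\dots,Y_{2L}\}$ and $W=\{Y_L,\dots,Y_{2L}\}$. From any vertex, the probability of never returning is the reciprocal of the expected number of visits. It is therefore at least $\gamma=1/C_1$. Counting last visits gives $\mathbb E|W|\ge\gamma(L+1)$. Since $|W|\le L+1$,
$$\mathbb P(|W|\ge\gamma L/2)\ge\gamma/2 .$$

Let $T_i$ be the support of row $i$. If $T_i\cap\Gamma=\{v\}$ with $v\in W$, assign the row to $v$ and put $r_i=\min\{L,\operatorname{dist}(\Gamma,T_i\setminus\{v\})\}$. Otherwise put $r_i=0$. Only the rows assigned to a vertex of $W$ contribute to its cost.

Fix $1\le t<L$. Let $\sigma$ be the first time the walk is within distance $t$ of $T_i$. When $\sigma$ is finite, let $u$ be a vertex of $T_i$ nearest to $Y_\sigma$, chosen by a fixed rule.

Suppose $r_i>t$. Then $\sigma\le2L$ and $u=v$, so the walk visits $u$ at some time $\tau\in[L,2L]$. If $\sigma=0$, then $\tau-\sigma\ge L>t$. If $\sigma>0$, then $\operatorname{dist}(Y_\sigma,u)=t$, and again $\tau-\sigma\ge t$. The strong Markov property gives
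$$\mathbb P(r_i>t)\le\sum_{j\ge t}p_j^*,\qquad\text{and so}\qquad\mathbb Er_i\le C_1 .$$

By Markov's inequality, with probability at least $\gamma/4$ we have both $|W|\ge\gamma L/2$ and $\sum_ir_i\le4C_1n/\gamma$. The rows assigned to some $v\in W$ then have total at most $8C_1^3n/L$. This is less than $L$ when $n\le L^2/A$. So no term was truncated, and the total bounds the cost of $v$. ∎

**Lemma 6.** A transitive graph of superlinear growth has one of the following properties.

1. It contains $\mathbb Z^2$.
2. It satisfies $b(r)/r^D\to\infty$ for every $D$, and $\sum_t tp_t^*<\infty$.

In both cases $b(r)\ge cr^2$.

*Proof.* We use two classical facts about transitive graphs [18, Sections 5 and 14].

- (Gromov, Trofimov, Losert.) If $b(r)\le Cr^D$ for infinitely many $r$, then the graph is quasi-isometric to a Cayley graph of a finitely generated nilpotent group.
- (Varopoulos, Coulhon, Saloff-Coste.) If $b(r)\ge cr^D$ for all $r$, then $p_t^*=O(t^{-D/2})$.

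If the hypothesis of the first fact fails for all $C$ and $D$, then the second fact with $D=5$ gives property 2.

Otherwise consider the nilpotent group. It is not virtually cyclic, since the growth is superlinear, so it has a subgroup isomorphic to $\mathbb Z^2$. The quasi-isometry from the group to $G$ is Lipschitz, and it identifies elements $a,a'$ only if $a^{-1}a'$ lies in a fixed finite set. Its restriction to $(m\mathbb Z)^2$ is thus injective for large $m$. Composing with an automorphism of $G$ sends $0$ to $o$, which gives property 1. The last assertion is immediate in both cases. ∎

### 6.4 Bound on the Inference Error

The vertices that must be added to a spine depend on $X$, whereas the signal must be independent of $X$. We add them by chance, using subcritical percolation.

**Lemma 7.** Let $G$ have at least $s$ vertices, where $s\ge16A$, and let $L$ be the largest power of two not exceeding $s/(8A)$. Suppose that $G$ has an $L$-spine with constant $A$ and loss $\mu$. Take $R\ge100s^2$ if the spine is strong, and $R=\infty$ if it is weak. Then $n=n_R(\mathbb M_s(G),\delta)$ satisfies
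$$\mu n>\frac{L^2}A\qquad\text{or}\qquad\delta\ge\frac{(2\Delta)^{-A\mu n/L}}{5As}. \tag{5}$$

*Proof.* Draw the spine $\Gamma$ and a uniform vertex $v^*\in\Gamma$. Independently, open each vertex with probability $\theta=1/(2\Delta)$. Let $\Gamma^+$ be the component containing $\Gamma$ in the subgraph induced by $\Gamma$ and the open vertices.

If $|\Gamma^+|\le s$, extend $\Gamma^+$ to a connected $s$-set $S$. Otherwise extend $\Gamma$. Put $\Lambda=S\setminus\{v^*\}$.

Assume $\mu n\le L^2/A$ and fix $X$. With probability at least $1/A$, some $v\in\Gamma$ has cost at most $A\mu n/L\le L$. Condition on such a $\Gamma$ and fix $v$. For each row take a shortest path from $\Gamma$ to a vertex covering $v$. Let $P$ be the set of vertices of these paths outside $\Gamma$. All of $P$ is open with probability at least $\theta^{A\mu n/L}$.

Condition on this too. Every vertex of $\Gamma^+$ outside $\Gamma\cup P$ is reached from that set along a self-avoiding open path outside it. Counting such paths gives
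$$\mathbb E|\Gamma^+|\le|\Gamma\cup P|\sum_{j\ge0}(\Delta\theta)^j\le4AL\le s/2 .$$
So $|\Gamma^+|\le s$ with conditional probability at least $\frac12$. Independently, $v^*=v$ with probability at least $1/s$. Altogether, with probability at least
$$\eta=\frac{\theta^{A\mu n/L}}{2As},$$
the vertex $v^*$ is covered in every row by a member of $\Lambda$.

For a strong spine this event implies $E_{1,1}$. Lemma 1, with dynamic range $100s^2$ and $n\le s^2$, gives $\delta\ge0.48\eta$.

For a weak spine the event is contained in the increasing union $\bigcup_QE_{1,Q}$. Letting $R\to\infty$ and then $Q\to\infty$ in Lemma 1 gives $\delta\ge\eta/2$. Either bound implies (5). ∎

When $\mu=1$ and $\delta\le s^{-3}$, we have $\log\frac1{5As\delta}\ge\frac13\log\frac1\delta$. So (5) yields, with $c$ depending only on $A$ and $\Delta$,
$$n_R(\mathbb M_s(G),\delta)\ge c\,\Psi(s,\delta)\qquad(0\le\delta\le s^{-3}). \tag{6}$$

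### 6.5 Matching Upper Bounds

We use majority decoding, as in [1].

**Lemma 8.** For $\delta\in[0,\frac12]$, $n_\infty(\mathbb M_s(G),\delta)=O(\Psi(s,\delta))$, with a constant depending only on $\Delta$. For any model on $d$ coordinates,
$$n_\infty(\mathbb M,\delta)=O\big(s\min\{\log(d/\delta),\ \log(d|\mathbb M|)\}\big).$$

*Proof.* Draw $m$ vectors $a\in\{0,1\}^d$ with independent entries of mean $1/(4s)$. Measuring with both $a$ and $-a$ reveals whether $\langle a,\beta\rangle$ is negative, zero or positive. The *vote* at $v$ is the most frequent of these outcomes among the vectors with $a_v=1$.

Let $S$ be the support. A vector containing $v$ is *good* if it contains no other vertex of $S$, and *bad* otherwise. A good vector reports the correct outcome for $\beta_v$. Each vector is good with probability at least $3/(16s)$ and bad with probability at most $1/(16s)$. Chernoff's bounds at the threshold $m/(8s)$ show that good vectors outnumber bad ones except with probability
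$$2e^{-m/(96s)}. \tag{7}$$

For a general model, vote at all $d$ coordinates and take a union bound. For $\mathbb M_s(G)$, start at $o$ and vote at the neighbors of each vertex found to be non-zero. This succeeds if the votes on $S$ and its neighbors are correct. There are at most $(\Delta+1)s$ such vertices, so $m=O(s\log(s/\delta))$ suffices.

The event in (7) depends on $\beta$ only through $S$. Taking failure probability $1/(2|\mathbb M|)$ and a union bound over $S$ therefore produces one matrix for all signals. For $\mathbb M_s(G)$ it has $O(s^2)$ rows, since $|\mathbb M_s(G)|\le\Delta^{2s}$. ∎

### 6.6 Proof of Theorems 2 and 3

For linear growth, the rows $\pm e_v$ for all $v$ within distance $s-1$ of $o$ give $O(s)$, which matches (1). All other upper bounds follow from Lemma 8. For the lower bounds we may take $s$ large, by (1).

**Finding blocks.** Let $G$ be transitive and take a breadth-first spanning tree of the ball of radius $J$. While at least $J$ vertices remain, choose a deepest vertex whose subtree has at least $J$ vertices. That subtree has at most $\Delta J$ vertices. Delete it, and keep a connected $J$-subset of it as a block. This produces
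$$N\ge\frac{b(J)-J}{\Delta J} \tag{8}$$
blocks. Each block, together with a shortest path to $o$, has at most $2J$ vertices. So the blocks form an $(N,K,J)$-system whenever $K\le N$ and $2KJ\le s$.

**The range $\delta\ge s^{-3}$.** Put $K=\lfloor s^{1/4}\rfloor$ and $J=\lfloor s/(2K)\rfloor$. For superlinear growth, (8) and Lemma 6 give $N\ge K^2$.

In the binary tree, take one connected $J$-set hanging from each vertex of depth $\lceil\log_2s\rceil$. There are at least $s\ge K^2$ of them. Any $K$ of them, with their paths to the root, use at most $K(J+\lceil\log_2s\rceil)\le s$ vertices.

In both cases Theorem 1 gives $n_R(\mathbb M_s(G),\delta)\ge cs\log s$ for $R\ge100s^2$. This has the order of $\Psi(s,\delta)$ in the present range.

**The range $\delta\le s^{-3}$.** Apply (6). The required spines come from Lemma 3 for Theorem 3(1), and from Lemma 4 for Theorem 3(2). For Theorem 2 they come from Lemma 6 together with Lemma 4 or Lemma 5.

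**The universal bound in Theorem 3(3).** If $G$ contains $\mathbb Z^2$, use the strong spine with loss $\log(2L)$. With $\delta=0$, (5) gives $n=\Omega(s^2/\log s)$.

Otherwise $G$ has property 2 of Lemma 6. Fix $0<\varepsilon<1$ and take $J=\lceil s^\varepsilon\rceil$ and $K=\lfloor s/(2J)\rfloor$. By (8), $N\ge K^2$ for large $s$. Theorem 1 gives $n\ge cJK^2=\Omega(s^{2-\varepsilon})$. ∎

### 6.7 Sample Complexity for Specific Sparsity Structures

**Proof of Corollary 1.** Take $\delta=\frac12$ and $\delta=0$ in Theorem 3(1). ∎

**Proof of Corollary 2.** Theorem 1 gives $\Omega(J\min\{N,K\log K\})$, which suffices if $N\le K\log K$. Otherwise combine it with the bound $\Omega(K\log(N/K))$ from (1), and use $K\log N\le K\log(N/K)+KJ\log K$.

For the upper bound, $2NJ$ coordinate measurements always suffice. Alternatively, use random collections of blocks in which each block is included with probability $1/(4K)$. The estimate (7) applies to blocks, with $K$ in place of $s$. We take two groups of rows, each row accompanied by its negative.

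The first group uses $O(K\log N)$ collections, with independent Gaussian weights on their coordinates. Almost surely, each measurement is zero exactly when its collection misses the support. Voting on zero versus non-zero finds the $K$ non-zero blocks with probability at least $\frac34$.

The second group uses $O(K\log K)$ collections. For each collection and each $j\in[J]$, measure the sum of the $j$th coordinates of its blocks. With probability at least $\frac34$, good collections outnumber bad ones at each of the $K$ non-zero blocks. On this one event, the votes in those blocks are correct for every $j$. ∎

**Proof of Corollary 3.** The model contains $\mathbb M_s(\mathbb Z^2)$, rooted at the center of the grid, so Theorem 2 gives the lower bound. The upper bound follows from Lemma 8, with $d\le4s^2$ and $|\mathbb M_{\rm grid}|\le d\,4^{2s}$. ∎

## 7 Concluding Remarks

The number of allowed supports does not determine the cost of signed support recovery from one-bit measurements. The path, the planar grid and the binary tree all have counting bound of order $s$. With unrestricted dynamic range, a universal matrix needs $\Theta(s)$ rows on the path, but $\Theta(s^2)$ on the grid and on trees of depth at least $3\log_2s$.

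Two questions remain open here. At polynomial dynamic range $R\ge100s^2$, our universal bounds for $\mathbb Z^2$ are $\Omega(s^2/\log s)$ and $O(s^2)$. The gap comes from the harmonic sum in Lemma 4, which is absent in higher dimensions. We also have not determined the sample complexity for dynamic range much smaller than $s^2$.
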